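# Exact Conditions for Periodic Behaviors in Constrained Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\ge2$ discrete-time double integrators with saturated inputs, coupled over a connected undirected graph by linear feedback with position gain $\alpha$ and velocity gain $\beta$. Periodic solutions were known to exist for $0<\alpha<\beta<\frac32\alpha$. We show that a nonconstant periodic solution exists if and only if $\frac12\alpha<\beta<\frac32\alpha$ or $(2\beta-\alpha)\lambda_N\ge4$, where $\lambda_N$ is the largest Laplacian eigenvalue. Global consensus holds if and only if $0<\frac32\alpha\le\beta$ and $(2\beta-\alpha)\lambda_N<4$. Throughout the sector $\frac12\alpha<\beta<\frac32\alpha$, the network has exponentially many periodic saturation patterns and positive topological entropy. For $\frac12\alpha<\beta<\frac54\alpha$ it also has solutions with unbounded disagreement, and $\frac54$ is the largest constant for which this holds on all connected graphs.

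**Keywords:** Periodic Solution, Input Saturation, Global Consensus

## I. Introduction

Actuator limits can make a sampled network oscillate even when its linearization converges. Whether the goal is to produce such oscillations or to exclude them, one needs to know which feedback gains permit them.

For saturated discrete-time double integrators on a connected undirected graph, Yang, Meng, Dimarogonas and Johansson [1, Theorem 1] constructed square-wave periodic solutions when $0<\alpha<\beta<\frac32\alpha$; see also [2], [3]. They asked whether other initial states give periodic solutions as well. In [4] they proved global consensus for $0<\sqrt3\,\alpha<\beta<3/(2\lambda_N)$, which leaves a gap between the two conditions. For a single double integrator, which is equivalent to two agents, the locally stabilizing gains were classified in [5], so the threshold $\frac32$ is known in that case. Global synchronization by dynamic protocols with extra communication is treated in [6]. For general Lur'e systems, [7] produces periodic solutions by designing the nonlinearity, and [8] gives necessary conditions for their existence. We know of no exact condition for general networks.

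This paper makes three contributions, all for connected undirected graphs.

1. We find all real gains for which a nonconstant periodic solution exists, and all real gains that give global consensus (Theorems 1 and 2).
2. We describe the periods (Theorems 1 and 3). All large even periods occur for $\frac12\alpha<\beta<\frac32\alpha$, and all large odd periods occur for $\frac34\alpha<\beta<\frac54\alpha$. For fixed $0<\alpha<2/\lambda_N$, the shortest period has exact order $1/(3\alpha-2\beta)$ as $\beta\uparrow\frac32\alpha$.
3. We answer the question of [1] about other periodic solutions. For $\frac12\alpha<\beta<\frac32\alpha$, two saturation patterns can be concatenated in any order (Theorem 4). If also $\beta<\frac54\alpha$, the same construction gives unbounded solutions (Theorem 5).

Several tools come from earlier work. The square waves are those of [1], placed on a better partition of the graph. Our Lyapunov function modifies the type used in [4]–[6], and the monotonicity inequality behind it is the one underlying first-order Zames–Falb multipliers [9]. The concatenation argument is in the spirit of the anti-integrable limit [10].

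## II. Preliminaries and Notations

Let $\mathcal G$ be an undirected graph on $\mathcal V=\{1,\dots,N\}$ with weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and degrees $d_i=\sum_j a_{ij}$. Its Laplacian is $L=\operatorname{diag}(d_i)-[a_{ij}]$. When $\mathcal G$ is connected, the eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $L$ is invertible on $H=\mathbf 1^\perp$. We write $L^\dagger$ for this inverse and $\Pi$ for the orthogonal projection onto $H$. Note that $d_i\le\lambda_N$.

The Euclidean norm is $\|\cdot\|$, the $1$-norm is $\|\cdot\|_1$, and $|y|_L^2=y^TLy$. For a sequence $f$,
$$\Delta f(k)=f(k+1)-f(k),\qquad \delta^2f(k)=f(k+1)-2f(k)+f(k-1).$$
The saturation $\sigma(t)=\operatorname{sign}(t)\min\{1,|t|\}$ acts on vectors componentwise. It is the Euclidean projection onto $[-1,1]^N$. The set of all integers is $\mathbb Z$.

## III. The Multi-agent Model

With positions and velocities stacked in $x,v\in\mathbb R^N$, the double integrator model of [1] is
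$$x(k+1)=x(k)+v(k),\qquad v(k+1)=v(k)+\sigma(u(k)),\qquad u=-L(\alpha x+\beta v).\tag{1}$$

**Assumption 1.** $N\ge2$ and $\mathcal G$ is connected.

This assumption is in force throughout. We call $(\Pi x,\Pi v)$ the *disagreement*. It evolves autonomously under a continuous map of $H\times H$.

**Definition 1.** A solution has *period* $T\ge1$ if $(x,v)(k+T)=(x,v)(k)$ for all $k\ge0$. The system achieves *global consensus* if the disagreement of every solution tends to zero. A time $k$ is *unsaturated* if $|u_i(k)|<1$ for some $i$.

Constant solutions exist for all gains, so only nonconstant periodic solutions are of interest.

## IV. Main Results

We first fix a partition of the agents. Define
$$\kappa=\max_{p\in\{\pm1\}^N}\ \min_i\ p_i(Lp)_i,\tag{2}$$
and let $p$ denote a maximizer from now on. For any sign vector, the quantity minimized in (2) is twice the total weight from $i$ to agents of the opposite sign. In a maximum cut this weight is at least $d_i/2$. Hence $\kappa\ge\min_i d_i>0$.

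Put $\gamma=\beta-\alpha$, $s=\sigma(u)$ and $w=u-s$. From (1),
$$\Delta u(k)=-L\big(\alpha v(k)+\beta s(k)\big),\tag{3}$$
$$\delta^2u(k)=-L\big(\beta s(k)-\gamma s(k-1)\big).\tag{4}$$

**Lemma 1.** *Let $\alpha\ne0$. The disagreement at time $k$ corresponds to $(u(k),u(k+1))$ under a homeomorphism of $H\times H$. Every $u:\mathbb Z\to H$ satisfying (4) is, for $k\ge0$, the input of a solution of (1). If $u$ has period $T$ and $\sum_{k=0}^{T-1}s(k)=0$, this solution can be chosen with period $T$.*

*Proof.* Given $u(k)$ and $u(k+1)$, equation (3) determines $\Pi v(k)$, and then (1) determines $\Pi x(k)$, both continuously. Choose the initial disagreement in this way. The resulting input agrees with $u$ at $k=0,1$, hence for all $k\ge0$ by (4).

In the periodic case, the disagreement and $\mathbf 1^Tv$ have period $T$. Choose $\mathbf 1^Tv(0)$ so that $\mathbf 1^Tv$ has mean zero. Then $\mathbf 1^Tx$ has period $T$ too. ∎

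Next define the following continuous functions of the disagreement:
$$\Phi=\|w\|_1+\tfrac12\|s\|^2,\qquad W=\Phi+\tfrac\alpha2|v|_L^2,\qquad V=\Phi+\tfrac\alpha2|v+s|_L^2-\tfrac\alpha4|s|_L^2 .$$
A superscript $+$ denotes the value at the next time.

**Lemma 2.** *For all real $\alpha,\beta$, every solution satisfies*
$$\Delta W\ge\tfrac12\|\Delta s\|^2+\tfrac12(\alpha-2\beta)|s|_L^2,\tag{5}$$
$$8\Delta V\le-(2\beta-3\alpha)\,|s^++s|_L^2-\Delta s^T\big(4I-(2\beta-\alpha)L\big)\Delta s.\tag{6}$$

*Proof.* We have $s^Tw=\|w\|_1$, while $y^Tw\le\|w\|_1$ for all $y\in[-1,1]^N$. Therefore $s^T\Delta w\le\Delta\|w\|_1\le(s^+)^T\Delta w$, and so
$$s^T\Delta u+\tfrac12\|\Delta s\|^2\le\Delta\Phi\le(s^+)^T\Delta u-\tfrac12\|\Delta s\|^2 .$$
The left inequality, (3), and $\Delta|v|_L^2=2s^TLv+|s|_L^2$ give (5).

For (6), use the right inequality together with
$$\Delta u=-L(\alpha v^++\gamma s),\qquad \Delta|v+s|_L^2=2(s^+)^TLv^++|s^+|_L^2 .$$
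This gives
$$\Delta V\le\tfrac\alpha4\big(|s^+|_L^2+|s|_L^2\big)-\gamma(s^+)^TLs-\tfrac12\|\Delta s\|^2 .$$
The first two terms add up to $\frac{\alpha-2\gamma}8|s^++s|_L^2+\frac{\alpha+2\gamma}8|\Delta s|_L^2$, which yields (6). ∎

### A. Existence of Periodic Solutions

**Theorem 1.** *Let Assumption 1 hold and let $\alpha,\beta\in\mathbb R$. System (1) has a nonconstant periodic solution if and only if*
$$\tfrac12\alpha<\beta<\tfrac32\alpha\tag{7}$$
*or*
$$(2\beta-\alpha)\lambda_N\ge4.\tag{8}$$
*Under (8) there is a solution of minimal period $2$. Under (7) there is a solution of minimal period $2m$ for every positive integer $m$ with*
$$\min\big\{(2\beta-\alpha)m,\ (3\alpha-2\beta)m+4(\beta-\alpha)\big\}\ge4/\kappa.\tag{9}$$

*Proof.* We prove necessity first and then give the two constructions.

**Step 1:** Suppose that (7) and (8) both fail, and consider a periodic solution. If $2\beta\le\alpha$, sum (5) over a period. Otherwise $2\beta\ge3\alpha$ and $4I-(2\beta-\alpha)L$ is positive definite, and we sum (6). In both cases $\Delta s\equiv0$. Periodicity of $v$ then forces $s\equiv0$, and periodicity of $x$ forces $v\equiv0$. The solution is constant.

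**Step 2:** Assume (8), and put $c=(2\beta-\alpha)/4$. The function $z^T(cL-I)z$ vanishes at $0$ and is nonnegative on the eigenvectors for $\lambda_N$. Its maximum over $[-1,1]^N$ is therefore attained at some $z\ne0$. The first-order condition is
$$(cLz-z)^T(y-z)\le0\quad\text{for all }y\in[-1,1]^N,$$
which says that $z=\sigma(cLz)$. Set
$$x(k)=\tfrac14(-1)^kz,\qquad v(k)=-\tfrac12(-1)^kz.\tag{10}$$
Then $u(k)=(-1)^kcLz$ and $s(k)=(-1)^kz$, so (1) holds.

**Step 3:** Assume (7), which implies $\alpha>0$. Let
$$Q(n)=\tfrac\alpha2(n-1)(m-n)+\tfrac{\alpha m}4+\gamma\big(\tfrac m2+1-n\big).$$
Put $q_n=Q(n)$ and $\xi_n=1$ for $1\le n\le m$, and extend by $q_{n+m}=-q_n$ and $\xi_{n+m}=-\xi_n$. Since $\delta^2Q=-\alpha$, $Q(m+1)=-Q(1)$ and $Q(0)=2\gamma-Q(m)$, we have
$$\delta^2q_n=-(\beta\xi_n-\gamma\xi_{n-1}),\qquad n\in\mathbb Z.\tag{11}$$
Moreover,
$$q_1=\tfrac14(2\beta-\alpha)m,\qquad q_m=\tfrac14(3\alpha-2\beta)m+\gamma.\tag{12}$$
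Concavity of $Q$ and (9) give $\xi_nq_n\ge1/\kappa$ for all $n$. By (2), the sequence $u(k)=q_kLp$ has $s(k)=\xi_kp$, so it satisfies (4). Lemma 1 gives a solution of period $2m$. This period is minimal because it is minimal for $s$. ∎

**Remark 1.** The construction in [1] splits the agents by the parity of their distance from a root. It requires $(3\alpha-2\beta)m+4(\beta-\alpha)\ge2/\bar a$, where $\bar a$ is the smallest weight of an edge between the two classes. Using that partition in (2) shows that $\kappa\ge2\bar a$. For $\beta\ge\alpha$ the minimum in (9) is its second term, so (9) is never more restrictive. Since $\kappa\ge\min_id_i$, the period can now be bounded through the smallest degree instead of the weakest edge.

### B. Global Consensus

**Theorem 2.** *Let Assumption 1 hold and let $\alpha,\beta\in\mathbb R$. System (1) achieves global consensus if and only if*
$$0<\tfrac32\alpha\le\beta\quad\text{and}\quad(2\beta-\alpha)\lambda_N<4.\tag{13}$$

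*Proof.* **Step 1:** Assume (13). Then $2\alpha\le2\beta-\alpha$, so $\alpha\lambda_N<2$ and $V\ge\|w\|_1\ge0$. By (6), $V$ is nonincreasing and $\Delta s(k)\to0$. Hence $u$ is bounded, and so is the disagreement by Lemma 1.

The $\omega$-limit set of the disagreement is compact and forward invariant, and $\Delta s=0$ on it. Along a solution starting in this set, $s$ is constant and $\Pi v(k)=\Pi v(0)+k\Pi s$ is bounded, so $\Pi s=0$. Since $u\in H$, this gives $u^T\sigma(u)=0$, that is, $u\equiv0$. By Lemma 1 the $\omega$-limit set is $\{0\}$.

**Step 2:** Assume global consensus, so that $V$ and $W$ tend to zero along every solution. Then $\alpha\neq0$, since otherwise every state with $v=0$ is an equilibrium. A periodic solution has zero disagreement, hence $s\equiv0$, and is constant. By Theorem 1, both (7) and (8) fail.

If $2\beta\le\alpha$, take $v(0)=0$ and $\Pi x(0)\ne0$. Then (5) gives $W(k)\ge W(0)>0$, a contradiction. Hence $2\beta\ge3\alpha$, and $V$ is nonincreasing by (6).

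If $\alpha<0$, take $\Pi v(0)\ne0$ and $x(0)=-\beta v(0)/\alpha$. Then $V(k)\le V(0)<0$, again a contradiction. Thus (13) holds. ∎

**Remark 2.** Without saturation, the disagreement modes have characteristic polynomials $z^2-(2-\beta\lambda_i)z+1-\gamma\lambda_i$, $i\ge2$. These are all Schur stable exactly when $0<\alpha<\beta$ and $(2\beta-\alpha)\lambda_N<4$. Among such gains, Theorems 1 and 2 give a complete alternative on every connected graph. There are nonconstant periodic solutions if $\beta<\frac32\alpha$, and global consensus holds if $\beta\ge\frac32\alpha$.

### C. Odd Periods and the Shortest Period

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $\frac34\alpha<\beta<\frac54\alpha$, every sufficiently large integer is the minimal period of a solution of (1).*

*(ii) If $0<\alpha\le\beta<\frac32\alpha$, the period $T$ of any nonconstant periodic solution satisfies*
$$T\ge\frac{4-(2\beta-\alpha)\lambda_N}{24\lambda_N(3\alpha-2\beta)}-\frac2{\alpha\lambda_N}-11.\tag{14}$$

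*Proof.* Step 1 proves (i), and Steps 2 and 3 prove (ii).

**Step 1:** By Theorem 1 it suffices to treat $T=2m+1$. Let $\zeta$ and $g$ be the odd $T$-periodic sequences with
$$\zeta_n=1,\qquad g_n=\tfrac n2\Big(m+\tfrac{m+1}{2m+1}-n\Big),\qquad 1\le n\le m .$$
The formula for $g_n$ remains valid at $n=0$ and at $n=m+1$, where it gives $-g_m$. Hence $\delta^2g=-\zeta$. The sequence
$$f_n=\beta g_n-\gamma g_{n-1}-\gamma g_1$$
therefore has $f_0=0$ and $\delta^2f_n=-(\beta\zeta_n-\gamma\zeta_{n-1})$.

On each of $\{1,\dots,m\}$ and $\{-m,\dots,-1\}$, the sequence $\zeta_nf_n$ is concave. Its end values are
$$\pm f_{\pm1}=\tfrac\alpha2m+O(1),\qquad \pm f_{\pm m}=\big(\tfrac\alpha4\mp\gamma\big)m+O(1).$$
Since $|\gamma|<\alpha/4$, they exceed $1/\kappa$ for large $m$. Then $u(k)=f_kLp$ has $s(k)=\zeta_kp$ for every $k$, and Lemma 1 applies. The period is minimal because $s$ vanishes exactly once per period.

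**Step 2:** Let all time sums run over one period, and put
$$S=\sum\|\Delta s\|^2,\qquad P=\alpha\sum|s|_L^2,\qquad\Lambda=\alpha\lambda_N .$$
Here $S>0$, because the solution is nonconstant. Summing (6) gives
$$\big(4-(2\beta-\alpha)\lambda_N\big)S\le4(3\alpha-2\beta)P/\alpha.\tag{15}$$
Summation by parts in (4) gives
$$\sum\Delta s^T\Delta u=P+\tfrac\gamma2\sum|\Delta s|_L^2\ge P.\tag{16}$$
Since $\gamma\ge0$ and $\beta+\gamma<2\alpha$, equation (4) also yields $\sum\|\delta^2u\|^2\le4\Lambda P$ and $|\delta^2u_i|\le4\Lambda$. As $\Delta u_i$ is periodic with mean zero, it follows that $|\Delta u_i|\le2\Lambda T$.

**Step 3:** Suppose $\Delta s_i(k)\ne0$, and let $h=|\Delta u_i(k)|$. We claim that
$$h\le(2+\Lambda T)\sum_{l=k-1}^{k+1}|\Delta s_i(l)|+2|\delta^2u_i(k)|+2|\delta^2u_i(k+1)|.\tag{17}$$
This is clear if either second difference has modulus at least $h/2$. Otherwise the two neighboring increments of $u_i$ have the sign of $\Delta u_i(k)$ and modulus at least $h/2$. Some $c\in[-1,1]$ lies between $u_i(k)$ and $u_i(k+1)$, so the interval between $u_i(k-1)$ and $u_i(k+2)$ contains $[c-h/2,c+h/2]$. Thus
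$$|s_i(k+2)-s_i(k-1)|\ge\min\{h/2,2\}=\frac h{\max\{2,h/2\}}\ge\frac{h}{2+\Lambda T},$$
which proves (17).

Multiply (17) by $|\Delta s_i(k)|$ and sum over $i$ and $k$. By (16) and the Cauchy–Schwarz inequality,
$$P\le(6+3\Lambda T)S+8\sqrt{\Lambda SP}\le(6+3\Lambda T+32\Lambda)S+P/2 .$$
Substituting $P\le(12+6\Lambda T+64\Lambda)S$ into (15) gives (14). ∎

**Remark 3.** Fix the graph and $0<\alpha<2/\lambda_N$. By (9) and (14), the shortest period of a nonconstant solution is $\Theta\big(1/(3\alpha-2\beta)\big)$ as $\beta\uparrow\frac32\alpha$. No waveform improves on the order attained by square waves.

### D. Irregular Solutions

**Theorem 4.** *Let Assumption 1 and (7) hold. For every sufficiently large integer $m$, the following statements are true.*

*(i) For any sequence $0=t_0<t_1<\cdots$ with all gaps $t_{j+1}-t_j\in\{m,3m\}$, there is a solution with bounded disagreement whose unsaturated times are exactly the $t_j$.*

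*(ii) For every odd $n\ge1$, there are at least $2^{\lfloor n/3\rfloor}$ solutions of period $2nm$ with pairwise different sets of unsaturated times.*

*(iii) The disagreement dynamics has a compact forward invariant set on which its topological entropy is at least $(\log2)/(3m)$.*

The proof joins fully saturated pieces at single unsaturated times. A *profile* of length $\ell\ge3$ consists of reals $f_0,\dots,f_\ell$ and signs $\zeta_0,\dots,\zeta_{\ell-1}\in\{\pm1\}$ such that
$$f_0=f_\ell=0,\qquad\zeta_0=\zeta_{\ell-1}=1,\qquad\delta^2f_n=-(\beta\zeta_n-\gamma\zeta_{n-1})\quad(0<n<\ell).$$
Its *margin* is $\min_{0<n<\ell}\zeta_nf_n$.

**Lemma 3.** *Let $\alpha>0$ and $0<\theta<1$, and put*
$$r=\frac N\theta,\qquad R=r+2|\gamma|\lambda_N\sqrt N,\qquad M=\max\Big\{\frac{2R+1}\kappa,\ \frac{8R}{\alpha\lambda_2\theta}\Big\}.$$
*Let $(f^j,\zeta^j)$, $j\in\mathbb Z$, be profiles whose lengths $\ell_j$ and margins are at least $M$. Suppose that the numbers*
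$$\eta_j=\big(2\gamma+f^j_1-f^{j-1}_{\ell_{j-1}-1}\big)/\alpha$$
*satisfy $|\eta_j|\le1-\theta$. Set $t_0=0$, $t_{j+1}=t_j+\ell_j$ and $\epsilon_j=(-1)^j$. Then (4) has a solution $u:\mathbb Z\to H$ with*
$$\|u(t_j+n)-\epsilon_jf^j_nLp\|\le R,\qquad0\le n\le\ell_j.\tag{18}$$
*Each $t_j$ is unsaturated, and at all other times $|u_i|\ge R+1$ for every $i$. If the sequence of profiles has odd period $J$, one can arrange that $u(k+t_J)=-u(k)$.*

*Proof.* **Step 1:** We determine the values $y_j=u(t_j)$. Let $B$ be the closed ball of radius $r$ about $0$ in $H$. For $y\in B^{\mathbb Z}$, define
$$\tilde y_j=y_j-\gamma L\big(\sigma(y_j)-\epsilon_jp\big),\qquad e_j=\frac{y_{j+1}-\tilde y_j}{\ell_j},$$
$$F_j(y)=\Pi\big(\sigma(y_j)+\epsilon_j\eta_jp\big)+\alpha^{-1}L^\dagger(e_j-e_{j-1}).$$
Then $\|\tilde y_j\|\le R$ and $\|e_j\|\le2R/M$, so the last term of $F_j$ has norm at most $\theta/2$. Since $t\sigma(t)\ge|t|-\frac14$, whenever $\|y_j\|=r$ we have
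$$y_j^TF_j(y)\ge\theta\|y_j\|_1-\tfrac N4-\tfrac{\theta r}2\ge\tfrac N4>0.\tag{19}$$

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Apply it to $B^{\mathbb Z}$ with the product topology, and to the map whose $j$th component is the projection of $y_j-F_j(y)$ onto $B$. At a fixed point, $\|y_j\|=r$ would imply $y_j^TF_j(y)\le0$, contrary to (19). So every $y_j$ is interior to $B$, and $F_j(y)=0$.

In the periodic case, the map preserves the closed convex subset defined by $y_{j+J}=-y_j$. We take the fixed point in that subset.

**Step 2:** Define
$$u(t_j+n)=\epsilon_jf_n^jLp+\tilde y_j+ne_j,\qquad1\le n\le\ell_j .$$
Then $u(t_j)=y_j$ for all $j$, and $u(k+t_J)=-u(k)$ in the periodic case. Since $\tilde y_j+ne_j$ is a convex combination of $\tilde y_j$ and $y_{j+1}$, (18) holds. For $0<n<\ell_j$ it follows that
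$$\epsilon_j\zeta^j_np_i\,u_i(t_j+n)\ge\kappa M-R\ge R+1,$$
and hence $s(t_j+n)=\epsilon_j\zeta^j_np$.

The profile equation now gives (4) at $t_j+n$ for $2\le n<\ell_j$. At $t_j+1$,
$$\delta^2u(t_j+1)=-\epsilon_j(\beta\zeta^j_1-\gamma)Lp+y_j-\tilde y_j=-L\big(\beta s(t_j+1)-\gamma s(t_j)\big).$$
At $t_j$ we have $s(t_j-1)=-\epsilon_jp$ and
$$\delta^2u(t_j)=\epsilon_j(\alpha\eta_j-2\gamma)Lp+\tilde y_j-y_j+e_j-e_{j-1}.$$
Therefore
$$\delta^2u(t_j)+L\big(\beta s(t_j)-\gamma s(t_j-1)\big)=\alpha LF_j(y)=0 ,$$
and (4) holds at all times.

**Step 3:** Because $F_j(y)=0$, any two components of $\sigma(y_j)$ differ by at most $2(1-\theta)+\theta<2$. If all agents were saturated at $t_j$, their inputs would thus share one sign. This is impossible for $y_j\in H$. ∎

*Proof of Theorem 4.* Let $\mu=\frac12-|\gamma|/\alpha\in(0,\frac12]$, and let $q,\xi$ be as in (11).

**Step 1:** For $b\in\{1,3\}$ we construct a profile of length $\ell=bm$.

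Suppose first that $\gamma\ge0$. By (12), $q_1=\frac{\alpha m}2(1-\mu)$ and $q_m=\frac{\alpha m}2\mu+\gamma$. Put $f_0=0$, $\zeta_0=1$, and
$$f_n=q_n-\gamma+\tfrac{\alpha\mu m}2\big(1-\tfrac{2n}\ell\big),\qquad\zeta_n=\xi_n\qquad(n\ge1).$$
At $n=0$ these formulas would give $-2\gamma$ and $-1$. Replacing them by $0$ and $1$ adds $2\gamma$ to both sides of (11) at $n=1$. Also $f_\ell=0$, so this is a profile. It has
$$f_1=\tfrac{\alpha m}2-\gamma-\tfrac{\alpha\mu}b,\qquad f_{\ell-1}=\tfrac{\alpha m}2-\alpha+\gamma+\tfrac{\alpha\mu}b .$$

Suppose next that $\gamma<0$. Then $q_1=\frac{\alpha m}2\mu$ and $q_m=\frac{\alpha m}2(1-\mu)+\gamma$. Put
$$f_n=q_{n+1}-\tfrac{\alpha\mu m}2\big(1-\tfrac{2n}\ell\big),\qquad\zeta_n=\xi_{n+1}\qquad(n\ge0).$$
This is a profile with
$$f_1=\tfrac{\alpha m}2-\alpha-\gamma+\tfrac{\alpha\mu}b,\qquad f_{\ell-1}=\tfrac{\alpha m}2+\gamma-\tfrac{\alpha\mu}b .$$

**Step 2:** In either case, any sequence of these profiles with lengths $b_jm$ has
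$$|\eta_j|=1-\mu\big(b_j^{-1}+b_{j-1}^{-1}\big)\le1-\tfrac23\mu .$$
On each run of constant sign in $\{1,\dots,\ell-1\}$, the sequence $\zeta_nf_n$ is concave, so the margin is attained at the end of a run. At $n=1$ and $n=\ell-1$ the value is $\frac{\alpha m}2+O(1)$. For $b=3$ there are four further ends, each with value
$$\tfrac{\alpha m}2\cdot\tfrac{4\mu}3+O(1)\qquad\text{or}\qquad\tfrac{\alpha m}2\big(1-\tfrac{4\mu}3\big)+O(1).$$
All these values tend to infinity with $m$. For large $m$, Lemma 3 with $\theta=\frac23\mu$ therefore applies to every sequence $(b_j)\in\{1,3\}^{\mathbb Z}$. Together with Lemma 1 this proves (i). By (18), the bound on the disagreement is independent of the sequence.

**Step 3:** For odd $n$, concatenate $\lfloor n/3\rfloor$ groups of gaps, each either $(3m)$ or $(m,m,m)$. Append gaps $m$ until the total is $nm$, and repeat the word periodically. The word has an odd number of gaps, so Lemma 3 gives $u(k+nm)=-u(k)$. Then $s$ sums to zero over $2nm$ steps, and Lemma 1 gives a solution of period $2nm$. Different words have different unsaturated times, which proves (ii).

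For (iii), take the closure of all disagreement states visited by the solutions of Step 2. This set is compact and forward invariant. We have $\|u\|\le R$ at unsaturated times and $\|u\|\ge R+1$ at other times. Choosing the first $n$ groups freely thus gives $2^n$ solutions, any two of which have inputs at distance at least $1$ at some time $k<3mn$. Since $u$ is a linear function of the disagreement, these orbits are $(3mn,\varepsilon)$-separated for some $\varepsilon>0$ independent of $n$. This proves (iii). ∎

### E. Unbounded Solutions

**Theorem 5.** *Let Assumption 1 hold.*

*(i) If $\frac12\alpha<\beta<\frac54\alpha$, some solution has $\limsup_{k\to\infty}\|u(k)\|/k>0$. In particular, its disagreement is unbounded.*

*(ii) If $N=2$ and $\beta>\frac54\alpha>0$, every solution has bounded disagreement.*

*Proof.* **Step 1:** For (i), use the profiles $f_n=\frac\alpha2n(\ell-n)$, $\zeta_n\equiv1$, with lengths $\ell_j=m+\max\{j,0\}$. Their margins are $\frac\alpha2(\ell_j-1)$, and
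$$\eta_j\in\Big\{\frac{2\gamma}\alpha,\ \frac{2\gamma}\alpha+\frac12\Big\}\subset(-1,1).$$
Lemmas 3 and 1 apply for large $m$. By (18), the maximum of $\|u\|$ on $[t_j,t_{j+1}]$ is asymptotic to $\alpha j^2\|Lp\|/8$, while $t_j\sim j^2/2$. This proves (i).

**Step 2:** For (ii), write $u=(z,-z)$. After absorbing $\lambda_2$ into both gains, (4) becomes
$$\delta^2z(k)=-\beta\sigma(z(k))+\gamma\sigma(z(k-1)),\qquad\gamma>\alpha/4 .$$
Let $\epsilon=\pm1$. Every run of consecutive times with $\epsilon z\ge1$ is finite, since $\delta^2(\epsilon z)=-\alpha$ in its interior. If $\ell\ge2$ and $\epsilon z\ge1$ strictly between $t$ and $t+\ell$, solving the recursion gives
$$\epsilon z(t+n)=\tfrac\alpha2n(\ell-n)+\big(1-\tfrac n\ell\big)\big(\epsilon z(t)+b\big)+\tfrac n\ell\,\epsilon z(t+\ell),\qquad1\le n\le\ell,\tag{20}$$
where $b=\gamma\big(1-\epsilon\sigma(z(t))\big)\in[0,2\gamma]$.

Call such an interval $[t,t+\ell]$ an *arc* of sign $\epsilon$ if also $\epsilon z(t)<1$ and $\epsilon z(t+\ell)>-1$. It suffices to bound the lengths of arcs. Indeed, the maximal runs then have bounded length. For a maximal run not containing time $0$, apply (20) between its two neighboring times to get $\epsilon z\le\alpha\ell^2/8+1+2\gamma$. So $z$ is bounded, and Lemma 1 bounds the disagreement.

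**Step 3:** Choose $t_*$ so that each of $z<1$ and $z>-1$ occurs before $t_*$. Consider an arc $[t,t+\ell]$ with $t\ge t_*$ and $\ell$ large. By symmetry, take its sign to be $+1$. With $C=2+2\gamma$, (20) gives
$$\Delta z(t)\ge\tfrac\alpha2(\ell-1)+\gamma\big(1-\sigma(z(t))\big)-C/\ell.\tag{21}$$
Let $c=\alpha/(4(\beta+\gamma))$. Since $|\delta^2z|\le\beta+\gamma$, for large $\ell$ we have $\Delta z(t-n)\ge2$, and hence $z(t-n)\le-1$, for $1\le n\le\min\{c\ell,t\}$.

Let $t-\ell'$ be the last time before $t$ at which $z>-1$. Then $\ell'>c\ell$, and $[t-\ell',t]$ is an arc of sign $-1$. By (20),
$$\Delta z(t-1)\le\tfrac\alpha2(\ell'-1)+C/\ell' .$$
Combining this with (21) and $\delta^2z(t)=-\beta\sigma(z(t))-\gamma$ yields
$$\ell-\ell'\le2-\frac{4\gamma}\alpha+\frac{2C}\alpha\Big(\frac1\ell+\frac1{c\ell}\Big).$$
The right side is less than $1$ once $\ell$ exceeds a threshold depending only on the gains. Then $\ell'\ge\ell$.

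Repeating the argument backwards, we reach an arc of length at least $\ell$ that starts before $t_*$. There are only finitely many arcs starting before $t_*$, so the lengths of all arcs are bounded. ∎

**Remark 4.** The ranges in Theorems 4 and 5(i) contain locally stabilizing gains on every connected graph. Thus an exponentially stable consensus state can coexist with chaotic and with unbounded motion. By Theorem 5(ii), no constant larger than $\frac54$ makes Theorem 5(i) true for all connected graphs.

## V. Illustrative Examples

### A. Three Agents on a Path

Take unit weights, so that $\lambda_N=3$. The gains $\alpha=0.6$, $\beta=0.9$ satisfy (13) and give global consensus, although they violate both $\sqrt3\,\alpha<\beta$ and $\beta<3/(2\lambda_N)$.

The gains $\alpha=0.4$, $\beta=1$ lie outside the range of [1] but satisfy (8). With $z=(\frac23,-1,\frac23)^T$, formula (10) is a solution of period $2$. Its input is $u(k)=(-1)^k(\frac23,-\frac43,\frac23)^T$, so only the middle agent saturates.

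### B. Four Agents on a Cycle

Take $a_{12}=a_{34}=1$, $a_{23}=a_{41}=0.01$, $\alpha=0.4$ and $\beta=0.42$. Then $\bar a=0.01$ and $\kappa=\lambda_N=2.02$. The bound in [1] provides the even periods $T\ge1112$, whereas (9) provides all even periods $T\ge12$.

These gains are locally stabilizing. Since $\beta/\alpha=1.05$, the same network also has all large odd periods, positive topological entropy, and solutions with unbounded disagreement.

## VI. Conclusion

For saturated discrete-time double integrators on connected undirected graphs, we determined exactly which gains admit nonconstant periodic solutions and which give global consensus. The topology enters both conditions only through $\lambda_N$. In the sector $\frac12\alpha<\beta<\frac32\alpha$, the square waves are accompanied by exponentially many other periodic patterns.

We have not determined the stability of these periodic solutions, nor whether the disagreement can be unbounded when $N\ge3$ and $\frac54\alpha\le\beta<\frac32\alpha$. The neutrally stable model of [1] is not treated here.
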